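# Over-bidding under VCG-Nearest Payments and the Parity of the Conflict Graph in Single-Minded Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the VCG-nearest payment rule, a winner of a combinatorial auction can sometimes pay less by bidding more. We study which patterns of competition among single-minded bidders rule this out. We prove that the rule is non-decreasing whenever the conflict graph is a *parity graph*, that is, whenever all induced paths between two given bidders have lengths of the same parity. This covers all bipartite and all distance-hereditary conflict graphs, with any number of winners and of effective core constraints.

The condition is exact if the guarantee must survive two simple kinds of market growth: duplicating a bidder, and attaching a local-local-global auction to a bidder. Both steps preserve parity graphs. From any other conflict graph, four attachments and some duplicates produce an auction in which a higher bid reduces a positive payment to zero. The same characterization holds for every $\ell_q$ distance with $1<q<\infty$.

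Finally, we consider VCG-nearest auctions with independent private values and finite sets of values and bids. On parity graphs, some Bayes-Nash equilibrium is always free of over-bidding. Every other conflict graph can be extended by the two steps to an auction in which, for suitable value distributions and bid sets, every equilibrium involves over-bidding.

## 1 Introduction

In a combinatorial auction (CA), several goods are sold at once and bids are placed on bundles. The Vickrey-Clarke-Groves (VCG) payments make such an auction truthful, but they can be so low that a losing bidder has offered more than the winners pay. Core-selecting rules exclude this outcome [10]. The most prominent of them is the VCG-nearest (VN) rule [9]. It first minimizes revenue over the core, and then the Euclidean distance to the VCG payments.

| | Local bidder 1 | Local bidder 2 | Global bidder |
|---|---|---|---|
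| Bundle | $\{A\}$ | $\{B\}$ | $\{A,B\}$ |
| Bid | $5\to7$ | $8$ | $10$ |
| VCG payment | $2$ | $5\to3$ | $0$ |
| VN payment | $3.5\to4.5$ | $6.5\to5.5$ | $0$ |

*Table 1: A local-local-global (LLG) auction before and after bidder 1 raises their bid.*

Table 1 shows how a bid feeds back into the bidder's own payment. When bidder 1 bids more, the VCG payment of bidder 2 falls. The VN rule then charges bidder 2 less, and bidder 1 has to cover the difference.

In larger auctions the feedback can have the opposite sign. Bosshard, Wang and Seuken [4] found an auction with eleven single-minded bidders in which a higher bid leads to a lower payment. Thus VN is not *non-decreasing* in general.

Fritsch, Lee, Meier, Wang and Wattenhofer [12] asked how complex an auction can be before this happens. They proposed to read the answer off the *conflict graph*, in which two bidders are adjacent if their bundles overlap. They proved that VN is non-decreasing when there is a single effective core constraint, as in complete multipartite conflict graphs, and when there are at most three winners.

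We show that the feedback is controlled by the parity of induced paths. A graph is a *parity graph* if any two induced paths with the same endpoints have lengths of the same parity. Our first result is that VN is non-decreasing on every parity graph.

Our second result is a converse for guarantees that persist as the market grows. An *extension* of an auction is obtained by any finite sequence of the following steps, possibly the empty one.

- A *duplication* of bidder $j$ adds a new bidder who wants the same bundle as $j$.
- An *LLG step* at bidder $j$ adds a new item, a local bidder who wants only this item, and a global bidder who wants this item together with the bundle of $j$.

Neither step changes the bundle of an existing bidder. The auction in Table 1 arises from a single bidder by one LLG step.

Our third result carries the characterization over to equilibria. Together, the three results give the following theorem.

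**Theorem 1.1.** *For an auction with known single-minded bidders, the following are equivalent.*

1. *The conflict graph is a parity graph.*
2. *VN is non-decreasing in every extension of the auction.*
3. *In every extension, the VN auction has a Bayes-Nash equilibrium without over-bidding for all independent private values with finite support and every finite bid set containing these values.*

*Conditions 1 and 2 remain equivalent if the Euclidean distance is replaced by any $\ell_q$ distance with $1<q<\infty$. If condition 1 fails, then conditions 2 and 3 already fail in extensions with four new items.*

Parity graphs can be recognized in linear time [7], so all three conditions can be tested in linear time from the conflict graph. Extensions are needed for the converse. For example, the 5-cycle is not a parity graph, but VN is non-decreasing on it because it has at most two winners [12].

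The proof rests on two facts. In any graph, a higher bid lowers only the VCG payments of winners who are joined to the bidder by an even induced path. In a parity graph, the core constraints never force the payments of such winners to fall together with the bidder's own. The second fact is an exchange property of maximum weight independent sets (Theorem 4.2), and it is our main tool.

## 2 Related Work

Bosshard et al. [4] introduced non-decreasing payment rules and showed that VN is not one of them. The property does hold in LLG auctions [2]. Abhishek and Hajek [1] analyzed how the payment of the central bidder depends on their bid in a star-shaped family of auctions, whose conflict graphs are parity graphs. Markakis and Tsikiridis [15] showed that other rules in the minimum revenue core are non-decreasing for all single-minded auctions.

Conflict graphs were used by Bünz, Seuken and Lubin [5] to generate core constraints. Sano [17] characterized truthful bidding in bidder-optimal core-selecting auctions by a local condition on a bidder's rivals.

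The work closest to ours is that of Fritsch et al. [12]. Their complete multipartite graphs and both examples in their appendix are parity graphs. Their result for three winners is incomparable with ours. They also proved that, for single-minded bidders, truthful bidding weakly dominates over-bidding under non-decreasing core-selecting rules. They noted that over-bidding in equilibrium with private values is poorly understood. Earlier examples rely on full information or on raising the bid for a second, losing bundle [3], which a single-minded bidder cannot do.

The structure of parity graphs was described by Burlet and Uhry [6] and by Cicerone and Di Stefano [7]. Ding, Zang and Zhao [11] proved that they are box-perfect. Our exchange property is modeled on the exchange axioms of discrete convex analysis [16]. Its bipartite case uses the cycle decomposition argument from the theory of substitutes and complements in network flows [13, 14]. Its inductive step adapts Cunningham's method for computing independent sets across a split [8].

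This paper adds three things to these studies. It gives a monotonicity theorem that restricts neither the number of winners nor the number of effective constraints. It shows that the theorem covers the largest possible class of auctions closed under extensions. And it gives auctions with single-minded bidders and independent private values in which no equilibrium avoids over-bidding.

## 3 Formal Model

### 3.1 Combinatorial Auctions

Each bidder $j$ in a finite set $N$ wants one known, nonempty bundle $k_j$ and submits a bid $b_j\ge0$. We call $k=(k_j)_{j\in N}$ the interest profile. Its conflict graph $G$ has node set $N$, and two bidders are adjacent if their bundles intersect. A winner's utility is their value minus their payment. A loser's utility is zero.

For a vector $w$ and a set $S$, we write $w_S$ for the restriction to $S$ and $w(S)=\sum_{j\in S}w_j$.

### 3.2 Winner Determination

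An allocation is an independent set $x$ of $G$. Let $W_G(w)$, or simply $W(w)$, be the maximum weight of an independent set for the weights $w$. In $W(w_L)$, only subsets of $L$ are allowed. The allocation $x$ is efficient if $b(x)=W(b)$. The auction chooses an efficient allocation and breaks ties lexicographically by an arbitrary fixed priority order of the bidders.

### 3.3 Payment Functions

Fix an efficient allocation $x$. Losers pay nothing. The VCG payment of a winner $j$ is
$$p_j^V=W(b_{N\setminus\{j\}})-b(x\setminus\{j\}).$$
The *core* consists of all $p\in\mathbb R^x$ with $0\le p\le b_x$ and
$$p(x\setminus L)\ge W(b_L)-b(x\cap L)\qquad\text{for all }L\subseteq N.$$
The *minimum revenue core* (MRC) is the set of core points that minimize $p(x)$.

**Definition 3.1 ($f$-nearest rule).** Let $f:\mathbb R\to\mathbb R$ be differentiable and strictly convex. The $f$-nearest rule selects the unique point of the MRC that minimizes $\sum_{j\in x}f(p_j-p_j^V)$.

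The choice $f(t)=t^2$ gives VN, and $f(t)=|t|^q$ gives the $\ell_q$ distance.

**Definition 3.2 (Non-decreasing rule [4]).** A rule is non-decreasing for $k$ if $p_i(b',x)\ge p_i(b,x)$ whenever $b'$ arises from $b$ by raising $b_i$ and $x$ is efficient for both profiles.

We use two standard descriptions of the core. Let $x$ be any allocation. For $p\in\mathbb R^x_{\ge0}$, let $\hat p$ be the weight vector that equals $p$ on $x$ and $b$ elsewhere. Call $p$ *stable* if $x$ has maximum weight for $\hat p$. Stability depends on $b$ only through the losing bids. For a set $T$ of losers, let $\Gamma(T)$ be the set of winners with a neighbor in $T$.

**Lemma 3.3.**

(a) *A vector $p\ge0$ is stable if and only if*
$$p(\Gamma(T))\ge b(T)\qquad\text{for every independent set }T\subseteq N\setminus x.\tag{1}$$

(b) *If a stable $p\le b_x$ exists, then $x$ is efficient. If $x$ is efficient, then the core is the set of stable $p\le b_x$.*

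(c) *The minimum of $p_j$ over the core is $p_j^V$. It is attained with all other winners paying their bids.*

*Proof.* (a) Among the independent sets whose losers are exactly $T$, the set $T\cup(x\setminus\Gamma(T))$ has the largest weight for $\hat p$.

(b) Raising weights on $x$ keeps $x$ optimal, which gives the first claim. The core constraints say that $p(x\setminus L)+b(x\cap L)\ge b(I)$ for all $L$ and all independent $I\subseteq L$. Since $p\le b_x$, the left side is smallest for $L=I$. The constraint then reads $p(x\setminus I)\ge b(I\setminus x)$, which is $\hat p(x)\ge\hat p(I)$.

(c) Raising the other payments to the bids preserves stability. The resulting vector is stable exactly when $p_j+b(x\setminus\{j\})\ge W(b_{N\setminus\{j\}})$. ∎

Define the *discount* of a winner as $u_j=b_j-p_j$, and set $u_j=0$ for losers.

**Lemma 3.4.** *The discounts of an $f$-nearest rule do not depend on which efficient allocation is chosen. They do not change when bidders who bid zero are deleted. A bidder with a positive discount wins in every efficient allocation.*

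*Proof.* In terms of discounts, the core is
$$\{u\in\mathbb R^N_{\ge0}: u(N\setminus L)\le W(b)-W(b_L)\text{ for all }L\subseteq N\}.$$
The VCG discount is $u_j^V=W(b)-W(b_{N\setminus\{j\}})$. The rule maximizes $u(N)$ and then minimizes $\sum_{j\in N}f(u_j^V-u_j)$. None of this refers to $x$. The constraint $u_j\le u_j^V$ forces $u_j=0$ if some efficient allocation omits $j$. This applies in particular to zero bidders, who also do not affect any $W(b_L)$. ∎

## 4 An Exchange Property of Parity Graphs

A *split* of a graph is a partition of its nodes into sets $V_1,V_2$ of size at least two, together with subsets $S_1\subseteq V_1$ and $S_2\subseteq V_2$, such that the edges between $V_1$ and $V_2$ are exactly the pairs in $S_1\times S_2$. We use two known facts.

- **(P1)** A graph is a parity graph if and only if every odd cycle of length at least five has two crossing chords [6].
- **(P2)** Every connected parity graph is complete, is bipartite, or has a split [7].

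Induced subgraphs of parity graphs are parity graphs by definition. The class is also closed under extensions.

**Lemma 4.1.** *If the conflict graph of $k$ is a parity graph, then so is the conflict graph of every extension of $k$.*

*Proof.* A duplication of $j$ adds a node $j'$ adjacent to $j$ and to all neighbors of $j$. The only induced path containing both $j$ and $j'$ is the edge $jj'$. Every other induced path becomes an induced path of the old graph when $j'$ is renamed $j$. So the property is preserved. An LLG step adds such a node $j'$ and then a node adjacent only to $j'$. Adding a node of degree one also preserves the property. ∎

For distinct nodes $i,j$ of a connected parity graph, let $\varepsilon(i,j)=+1$ if the induced paths between them are odd, and $\varepsilon(i,j)=-1$ if they are even. The next theorem moves two weight vectors toward each other without increasing the sum of their optimal values, in directions prescribed by $\varepsilon$.

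**Theorem 4.2.** *Let $G=(V,E)$ be a connected parity graph, let $w,w'\in\mathbb R^V_{\ge0}$, and let $i\in V$. There is a vector $z\in\mathbb R^V$ such that*

- **(E1)** *$z_i=w_i-w_i'$, and every $z_j$ lies between $0$ and $w_j-w_j'$;*
- **(E2)** *$\varepsilon(i,j)\,z_iz_j\ge0$ for all $j\ne i$;*
- **(E3)** *$W(w-z)+W(w'+z)\le W(w)+W(w')$.*

*Proof.* We use induction on $|V|$. If $w_i=w_i'$, take $z=0$. Swapping $w$ and $w'$ and negating $z$ preserves the statement, so we may assume $w_i>w_i'$. By (P2), there are three cases.

**1st case: $G$ is complete.** Let $z_j=\max(w_j-w_j',0)$. Then (E1) and (E2) hold. The vectors $w-z$ and $w'+z$ are the coordinatewise minimum and maximum of $w$ and $w'$. Since $W$ returns the largest entry,
$$W(w-z)\le\min(W(w),W(w')),\qquad W(w'+z)=\max(W(w),W(w')).$$
This gives (E3).

**2nd case: $G$ is bipartite and has an edge.** Let $U$ and $U'$ be its sides, with $i\in U$. The incidence matrix of $G$ is totally unimodular and no node is isolated. Linear programming duality therefore gives
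$$W(w)=\min\Big\{y(E):\ y\in\mathbb R^E_{\ge0},\ \sigma\in\mathbb R^V_{\ge0},\ \sum_{e\ni j}y_e=w_j+\sigma_j\text{ for all }j\Big\}.$$
Let $(y,\sigma)$ and $(y',\sigma')$ be optimal for $w$ and $w'$.

Orient all edges from $U$ to $U'$ and add a root $r$. Join every node $j$ to $r$ by two parallel arcs, called its weight arc and its slack arc. These point away from $r$ if $j\in U$, and toward $r$ if $j\in U'$. Put the flow $y_e-y_e'$ on each edge, $w_j-w_j'$ on each weight arc, and $\sigma_j-\sigma_j'$ on each slack arc. Flow is conserved at every node of $V$, and hence also at $r$.

Decompose this circulation into flows around simple cycles, each of which agrees in sign with the total flow on every arc it uses. Add up the cycles that use the weight arc of $i$. Denote the resulting flows on edges, weight arcs and slack arcs by $\bar y$, $z$ and $\bar\sigma$. Each entry lies between zero and the corresponding total flow, and $z_i=w_i-w_i'$. This is (E1).

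Each selected cycle leaves $r$ through the weight arc of $i$ and returns through exactly one other arc. If that is the weight arc of $j$, it is traversed forward for $j\in U'$ and backward for $j\in U$. This is (E2).

Finally, $(y-\bar y,\sigma-\bar\sigma)$ and $(y'+\bar y,\sigma'+\bar\sigma)$ lie coordinatewise between $(y,\sigma)$ and $(y',\sigma')$, so they are nonnegative. They are feasible for $w-z$ and $w'+z$, and their costs add up to $W(w)+W(w')$. This is (E3).

**3rd case: $G$ has a split.** Assume $i\in V_1$, and choose $s_1\in S_1$ and $s_2\in S_2$. The induced subgraphs
$$G_1=G[V_1\cup\{s_2\}],\qquad G_2=G[V_2\cup\{s_1\}]$$
are connected parity graphs with fewer nodes than $G$. In both, $\varepsilon$ agrees with its value in $G$.

Let $j\in V_2$. Take a shortest path from $i$ to $s_2$ in $G_1$ and a shortest path from $s_1$ to $j$ in $G_2$. Remove the last node of the first path and the first node of the second, and join the remaining parts by an edge of $S_1\times S_2$. The result is an induced path of $G$ whose length is the sum of the two lengths minus one. Hence
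$$\varepsilon(i,j)=\varepsilon(i,s_2)\,\varepsilon(s_1,j).\tag{2}$$

Next, every $w\ge0$ satisfies
$$W_G(w)=\min_{\lambda\ge0}\big[W_{G_1}(w_{V_1},\lambda)+W_{G_2}(w_{V_2},\lambda)-\lambda\big],\tag{3}$$
where $\lambda$ is the weight of $s_2$ in $G_1$ and of $s_1$ in $G_2$. To see this, let $\alpha,\alpha_0,\gamma,\gamma_0$ be the maximum weights of independent subsets of $V_1$, $V_1\setminus S_1$, $V_2$ and $V_2\setminus S_2$. Then $W_G(w)=\max(\alpha+\gamma_0,\alpha_0+\gamma)$, while the bracket in (3) equals
$$\max(\alpha+\gamma-\lambda,\ \alpha+\gamma_0,\ \alpha_0+\gamma,\ \alpha_0+\gamma_0+\lambda).$$
This is at least $W_G(w)$, with equality at $\lambda=\alpha-\alpha_0$.

Let $\lambda$ and $\lambda'$ attain the minimum in (3) for $w$ and $w'$. Apply the induction hypothesis in $G_1$ to $(w_{V_1},\lambda)$, $(w'_{V_1},\lambda')$ and the node $i$. This gives a vector $z^1$. Its entry at $s_2$ has the form $\mu=\theta(\lambda-\lambda')$ with $\theta\in[0,1]$, where we take $\theta=0$ if $\mu=0$.

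Now apply the hypothesis in $G_2$ to $(w_{V_2},\lambda)$, $(w'_{V_2},\lambda')$ and the node $s_1$, obtaining $z^2$. The vector $\theta z^2$ has entry $\mu$ at $s_1$. It still satisfies (E3), because $W_{G_2}$ is convex.

Let $z$ equal $z^1$ on $V_1$ and $\theta z^2$ on $V_2$. Then (E1) holds, and so does (E2) for $j\in V_1$. For $j\in V_2$, we have $z_j=0$ if $\mu=0$. Otherwise, multiply the inequalities $\varepsilon(i,s_2)z_i\mu\ge0$ and $\varepsilon(s_1,j)\mu z_j\ge0$ and use (2).

For (E3), bound $W_G(w-z)$ by the bracket in (3) at $\lambda-\mu\ge0$, and bound $W_G(w'+z)$ by the bracket at $\lambda'+\mu\ge0$. The two subtracted terms still add up to $\lambda+\lambda'$. By (E3) in $G_1$ and $G_2$, the sum of the two bounds is at most $W_G(w)+W_G(w')$. ∎

## 5 Non-decreasing Payments on Parity Graphs

We first determine whose VCG payments a winner can influence. This step works in every conflict graph.

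**Lemma 5.1.** *Let $x$ be efficient for $b$, and let $b'$ arise by raising the bid of a winner $i$. Then $p_i^V(b')=p_i^V(b)$. Every other winner $j$ satisfies $p_j^V(b')\le p_j^V(b)$, with equality unless $G$ has an even induced path from $i$ to $j$.*

*Proof.* The first claim follows from the definition. For $j\ne i$, write
$$p_j^V(b)=b_j+\max_I\big[b(I\setminus x)-b(x\setminus I)\big],$$
where $I$ ranges over the independent sets that avoid $j$. Every bracket is non-increasing in $b_i$.

Let $I$ attain the maximum at $b$. The bracket is a sum over the components $C$ of the subgraph induced by the symmetric difference $I\triangle x$. Each set $x\triangle C$ is independent, so each summand is at most zero by the efficiency of $x$. We may therefore assume that $I\triangle x$ consists only of the component containing $j$.

If this component avoids $i$, the bracket is the same at $b'$, and $p_j^V$ does not change. Otherwise, take a shortest path from $i$ to $j$ inside the component. It is induced in $G$ and alternates between $x$ and $I$, so it is even. ∎

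**Theorem 5.2.** *If the conflict graph is a parity graph, then every $f$-nearest rule is non-decreasing. In particular, VN is non-decreasing.*

*Proof.* Let $x$ be efficient for $b$ and $b'$, where $b'$ arises by raising $b_i$. We may assume $i\in x$. Let $p$ and $p'$ be the two payment vectors, and suppose that $p_i'<p_i$. Then both vectors are stable and at most $b_x$.

Apply Theorem 4.2 to $w=\hat p$ and $w'=\hat p'$ on the component of $i$, and set $z=0$ on all other components. Since $W$ is additive over components, (E3) holds in $G$. By (E1), $z_i>0$ and $z$ vanishes on the losers. Moreover,
$$W(w-z)+W(w'+z)\le w(x)+w'(x)=(w-z)(x)+(w'+z)(x).$$
So $x$ has maximum weight for both $w-z$ and $w'+z$. In other words, $p-z$ and $p'+z$ are stable.

These two vectors lie coordinatewise between $p$ and $p'$. Hence all four vectors belong to the core at $b$ and to the core at $b'$. Revenue minimality of $p$ and $p'$ gives $z(x)\le0$ and $z(x)\ge0$. Thus $p-z$ lies in the MRC at $b$, and $p'+z$ lies in the MRC at $b'$.

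Put $d=p-p^V(b)$ and $d'=p'-p^V(b')$. Since $z\ne0$ and the minimizers are unique,
$$\sum_{j\in x}\big[f(d_j-z_j)+f(d_j'+z_j)\big]>\sum_{j\in x}\big[f(d_j)+f(d_j')\big].\tag{4}$$

We claim that every $z_j$ lies between $0$ and $d_j-d_j'$.

- If $z_j>0$, then by (E2) either $j=i$ or all induced paths from $i$ to $j$ are odd. By Lemma 5.1, $p_j^V$ is unchanged. Hence $z_j\le p_j-p_j'=d_j-d_j'$.
- If $z_j<0$, then $p_j^V(b')\le p_j^V(b)$ gives $d_j-d_j'\le p_j-p_j'\le z_j$.

Convexity now yields $f(d_j-z_j)+f(d_j'+z_j)\le f(d_j)+f(d_j')$ for every $j$. This contradicts (4). ∎

The same proof applies if each bidder has their own fixed strictly convex function $f_j$. It also applies if the distance is minimized over the whole core instead of the MRC.

Theorem 5.2 covers every auction in which any two bundles are nested or disjoint, because all induced paths then have length at most two. It also covers every auction whose bundles are taken from two competing partitions of the goods, because the conflict graph is then bipartite up to duplicates.

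The core of such an auction can be far from having a single effective constraint. Consider a tree in which a central winner $0$ is adjacent to $n$ losers who each bid $1$, and each loser is adjacent to one further winner $j\in\{1,\dots,n\}$. If the winning bids are large, none of the $2^n-1$ constraints $p_0+p(T)\ge|T|$, for nonempty $T\subseteq\{1,\dots,n\}$, is redundant.

## 6 Decreasing Payments in Extensions of All Other Graphs

We now prove the converse. The known obstructions to being a parity graph can be put into a common form.

**Lemma 6.1.** *A graph that is not a parity graph contains an induced path $c_0,\dots,c_\ell$ of odd length $\ell\ge3$ and a further node, the apex, whose neighbors on the path are exactly*

- *$c_0$ and $c_\ell$ (a hole), or*
- *$c_0$, $c_1$ and $c_\ell$ (a cap), or*
- *$c_0,c_1,c_2,c_3$, where $\ell=3$ (a gem).*

*Proof.* By (P1), some odd cycle of length at least five has no crossing chords. Take a shortest one. Any chord divides it into two shorter cycles without crossing chords. One of them is odd and must therefore be a triangle. So every chord skips exactly one node.

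If the cycle had length at least seven and two chords, using both chords would give a shorter cycle of the same kind. Hence there is at most one chord, or the cycle has length five. In the latter case there are at most two non-crossing chords, and two such chords share an endpoint. ∎

All three obstructions can be made to produce the same core constraints.

**Theorem 6.2.** *Suppose the conflict graph of $k$ is not a parity graph. Then $k$ has an extension with four LLG steps for which no $f$-nearest rule is non-decreasing. In this extension, the other bids can be fixed so that one bidder wins with every bid $t\in[1,3]$ and has VN payment $(3-t)/4$.*

*Proof.* **The auction.** Take an obstruction from Lemma 6.1 and call its apex bidder $2$. Perform LLG steps at $c_0$, $c_\ell$ and $c_1$, and call the new local bidders $1$, $3$ and $5$, respectively. From now on, $c_0,c_\ell,c_1$ denote the three new global bidders. They have the same adjacencies within the obstruction as the bidders they replace.

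Perform a fourth LLG step at bidder $3$, with local bidder $4$ and global bidder $g$. Thus $g$ is adjacent to $3$, $4$ and $c_\ell$. Let $Z=\{c_2,c_4,\dots,c_{\ell-1}\}$ for a hole or cap, and $Z=\emptyset$ for a gem. Duplicate bidder $2$ and every member of $Z$.

The bids are given in Table 2. All remaining bidders bid zero and can be deleted by Lemma 3.4.

| Bidders | Bids |
|---|---|
| $1$ | $t\in[1,3]$ |
| $2$ and its duplicate | $5$ and $4$ |
| $3,4,5$ | $9$ each |
| $g$ | $5$ |
| Hole or cap: $c_0,c_1,c_\ell$ | $5,5,9$ |
| Hole or cap: $c_2,c_3,\dots,c_{\ell-1}$ and the duplicates of $Z$ | $6$ each |
| Gem: $c_0,c_1,c_2,c_3$ | $3,3,2,5$ |

*Table 2: The bids in the extended auction.*

**The core.** Let $x=\{1,\dots,5\}\cup Z$, and consider the constraints (1). If $T$ contains a duplicate of a winner, no other member of $T$ is adjacent to that winner. If $T$ contains $g$, no other member is adjacent to $3$ or $4$. These losers therefore contribute only the constraints
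$$p_2\ge4,\qquad p_3+p_4\ge5,\qquad p_j\ge6\ \text{ for }j\in Z.$$
In particular, every member of $Z$ pays exactly $6$.

It remains to consider nonempty independent sets $T$ of losers on the path. We call their constraints *path constraints*.

For a hole or cap, let $\rho$ be the number of maximal runs that $T$ forms in the sequence $c_1,c_3,\dots,c_\ell$. A run of $m$ nodes has $m+1$ neighbors in $Z$, less one for each of $c_1,c_\ell$ that it contains. Different runs have no common neighbor in $Z$. Writing $[\cdot]$ for an indicator, we get
$$b(T)-6\,|\Gamma(T)\cap Z|=5[c_0\in T]+5[c_1\in T]+9[c_\ell\in T]-6\rho.$$
The nodes $c_0$ and $c_1$ cannot both lie in $T$. So, after subtracting the payments of $Z$, the strongest path constraints are
$$p_1+p_2\ge5,\qquad p_1+p_2+p_3\ge8,\qquad p_2+p_3+p_5\ge8\tag{5}$$
and $p_2+p_3\ge3$. Every other path constraint either has one of these left sides and a right side smaller by at least $6$, or has right side at most $-1$. The constraint $p_2+p_3\ge3$ follows from $p_2\ge4$.

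For a gem, the sets $\{c_0,c_2\}$, $\{c_0,c_3\}$ and $\{c_1,c_3\}$ give exactly (5). The four singletons give
$$p_1+p_2\ge3,\qquad p_2+p_5\ge3,\qquad p_2\ge2,\qquad p_2+p_3\ge5.$$
These follow from (5), $p_2\ge4$ and $p_1\le t\le3$.

In all cases, the vector $q^0$ with $(q^0_1,\dots,q^0_5)=(1,4,5,0,0)$ and entries $6$ on $Z$ is stable and at most $b_x$. So $x$ is efficient. The core is given by (5), $p_2\ge4$, $p_3+p_4\ge5$ and $0\le p\le b_x$, with the payments of $Z$ fixed. Lemma 3.3(c) gives
$$(p_1^V,\dots,p_5^V)=(0,\,4,\,3-t,\,0,\,0).$$

**The payments.** The inequalities $p_1+p_2\ge5$, $p_3+p_4\ge5$ and $p_5\ge0$ are all tight at $q^0$. Hence the MRC consists of the core points at which all three are tight. With $\xi=p_1$ and $\eta=p_3$, it is the polygon
$$0\le\xi\le1,\qquad \xi+3\le\eta\le5.\tag{6}$$
Up to a constant, the rule minimizes
$$f(\xi)+f(1-\xi)+f(\eta-3+t)+f(5-\eta).$$
If the constraint $\eta\ge\xi+3$ is dropped, the unique minimizer is $(\xi,\eta)=(1/2,\,4-t/2)$. For $t=1$ this point is feasible, so bidder 1 pays $1/2$.

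For $t>1$ it violates the dropped constraint, which must therefore be tight at the optimum. Then $\xi$ minimizes
$$f(\xi)+f(1-\xi)+f(\xi+t)+f(2-\xi)$$
over $[0,1]$. The derivative at $\xi=1/2$ is $f'(t+1/2)-f'(3/2)>0$, so bidder 1 pays less than $1/2$. For VN, setting the derivative to zero gives $\xi=(3-t)/4$.

Bidder 1 always has a positive discount. By Lemma 3.4, neither winning nor the payment depends on tie-breaking. ∎

## 7 Over-bidding in Equilibrium

A *finite Bayesian auction* consists of an interest profile, independent private values with finite support, and a finite set $B\subseteq\mathbb R_{\ge0}$ of admissible bids that contains all possible values. Payments are determined by VN, and strategies may be mixed. A Bayes-Nash equilibrium exists by Nash's theorem. We say it is *without over-bidding* if, with probability one, no bid exceeds the bidder's value.

### 7.1 Parity Graphs

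**Lemma 7.1.** *Every finite Bayesian auction whose conflict graph is a parity graph has an equilibrium without over-bidding.*

*Proof.* Truthful bidding weakly dominates over-bidding. This is [12, Theorem 6.3] combined with Theorem 5.2, and the argument is short. A truthful bid never gives negative utility. If an over-bid gives bidder $i$ positive utility, then the value of $i$ exceeds $p_i^V$. So $i$ also wins with the truthful bid, and the same allocation is efficient. By Theorem 5.2 and Lemma 3.4, the truthful bid costs no more.

Now take an equilibrium of the finite game in which over-bids are forbidden. It remains an equilibrium when they are allowed. ∎

### 7.2 Extensions of Other Graphs

Theorem 6.2 does not settle the equilibrium question, since strategic opponents need not submit the bids in Table 2. We make them submit nearly these bids by giving each of them a competitor.

**Lemma 7.2.** *Consider a finite Bayesian auction in which every bidder has value zero with positive probability. Let $j^*$ be a duplicate of $j$. Suppose that $j$ has value $H$ with probability $1-\zeta$, that $j^*$ has value $R$ with probability $\pi$, and that both otherwise have value zero. Let $0<\delta<R$, with $R\pm\delta\in B$ and $\pi H>R+\delta$. Then every equilibrium without over-bidding satisfies*
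$$\Pr[b_j<R-\delta]\le R\zeta/\delta.$$

*Proof.* Say that a bid by one of the two bidders *beats* a bid by the other if it is larger, or if it is equal and has priority. A beaten bid never wins. The bids of all other bidders determine a threshold $\theta$ such that the unbeaten bid wins if it is above $\theta$ and loses if it is below $\theta$. The variables $\theta$, $b_j$ and $b_{j^*}$ are independent. With positive probability all other bidders bid zero, so $F=\Pr[\theta<R-\delta]$ is positive.

Let $\beta$ be the smallest bid that $j$ uses with positive probability at value $H$. If $\beta\ge R-\delta$, then $\Pr[b_j<R-\delta]\le\zeta$ and we are done. Assume $\beta<R-\delta$.

The bid $R+\delta$ always beats $j^*$. It therefore gives $j$ expected utility at least $(H-R-\delta)F>(1-\pi)HF$. The bid $\beta$ gives at most $HF\cdot\Pr[\beta\text{ beats }b_{j^*}]$. Since $\beta$ is a best response, it beats $b_{j^*}$ with probability greater than $1-\pi$.

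Consequently, at value $R$, bidder $j^*$ uses with positive probability some bid that $\beta$ beats. This bid can win only if $j$ has value zero and $\theta<R-\delta$. Its expected utility is thus at most $R\zeta F$. The bid $R-\delta$ would give $j^*$ at least $\delta F\cdot\Pr[b_j<R-\delta]$. Comparing the two proves the claim. ∎

**Theorem 7.3.** *Suppose the conflict graph of $k$ is not a parity graph. Then there are an extension of $k$ with four LLG steps, independent value distributions with at most two values per bidder, and a finite set $B_0$ with the following property. For every finite bid set $B\supseteq B_0$, every Bayes-Nash equilibrium of the VN auction involves over-bidding with positive probability.*

*Proof.* **The auction.** Start with the extension from Theorem 6.2. Call the bidders in Table 2 *principals*, and let $n$ be their number. Let $\beta_j$ be the bid of principal $j$ in that table for $t=2$. Give every principal $j$ a new duplicate $j^*$, called its *challenger*.

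The values are given in Table 3. With the remaining probability, each of these bidders has value zero. All other bidders always have value zero. We will first choose $\delta\in(0,1/(3n)]$ and then small $\pi_0,\zeta>0$.

| Principal $j$ | Value of $j$, with probability $1-\zeta$ | Positive value $R_j$ of $j^*$ | Probability of $R_j$ |
|---|---|---|---|
| $j\notin\{3,4,5\}$ | $\beta_j$ | $\beta_j-2\delta$ | $1-\delta/10$ |
| $j\in\{3,4,5\}$ | $12/\pi_0$ | $10$ | $\pi_0$ |

*Table 3: The value distributions.*

Let $B_0$ consist of all possible values, all numbers $R_j\pm\delta$, and the number $3$.

Suppose there is an equilibrium without over-bidding. Since $\beta_j\le9$, Lemma 7.2 applies to every principal. Call the bids of bidder 1's opponents *regular* if

- bidders $3,4,5$ bid at least $9$ and their challengers bid zero, and
- every other principal $j\ne1$ bids in $[\beta_j-3\delta,\beta_j]$.

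The bids fail to be regular with probability at most $\kappa=3\pi_0+10n\zeta/\delta$. For small $\zeta$, Lemma 7.2 also shows that bidder 1, at value $2$, uses some bid $t\in[2-3\delta,2]$ with positive probability. We show that bidding $3$ is strictly better than bidding $t$.

**Step 1: Against regular bids, $3$ is at least as good as $t$.** Fix regular bids, and group each bidder with its duplicates. In the group of $g$ and in the group of each path loser, only the highest bid matters. It lies at most $3\delta$ below the bid in Table 2 and does not exceed it.

In the group of bidder $2$ and in the group of each member of $Z$, let a highest bidder take the corresponding place in $x$. For each $j\in x$, let $r_j$ be the highest other bid in the group of $j$. Then
$$r_1\le2,\qquad r_2\ge4-3\delta,\qquad r_3=r_4=r_5=0,\qquad r_j\ge6-3\delta\ \text{ for }j\in Z.$$
As before, stability amounts to the constraints $p_j\ge r_j$, the constraint $p_3+p_4\ge b_g$, and the path constraints.

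Let $T_0=\{c_0\}$ for a hole or cap, and $T_0=\{c_0,c_2\}$ for a gem. Its constraint is $p_1+p_2\ge a$, where $a=b(T_0)\in[5-6\delta,5]$. Define
$$q_1=\max(r_1,\,a-r_2),\qquad q_3=b_g,\qquad q_j=r_j\ \text{ for all other }j\in x.$$

We check that $q$ is stable. Only the path constraints for $T\ne T_0$ need attention. By the lists in the proof of Theorem 6.2, $q^0$ satisfies each of them with slack at least $1$ for the bids in Table 2. Their right sides have not increased. Every path constraint that contains $p_1$ also contains $p_2$, and $q_1+q_2\ge5-6\delta$. So passing from $q^0$ to $q$ lowers each left side by at most $3\delta(3+|Z|)\le3n\delta\le1$. Hence $q$ is stable.

Now let $b_1$ be any bid with $b_1\ge\max(r_1,2-3\delta)$. We have $q_1\le\max(r_1,1+3\delta)\le\min(b_1,2)$, and therefore $q\le b_x$. So $x$ is efficient and $q$ lies in the core. Every core point satisfies
$$p_1+p_2\ge q_1+q_2,\qquad p_3+p_4\ge q_3+q_4,\qquad p_j\ge q_j\ \text{ for }j\in Z\cup\{5\}.$$
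Thus the MRC consists of the core points at which all of these are tight.

View the MRC as a set $K$ of pairs $(\xi,\eta)=(p_1,p_3)$. The constraint $p_2\ge r_2$ implies $\xi\le q_1\le b_1$, so $K$ does not depend on $b_1$. No path constraint contains $p_4$, and those containing $p_1$ contain $p_2$. Hence every nontrivial constraint on $K$ is a bound on $\xi$, a bound on $\eta$, or a lower bound on $\eta-\xi$. It follows that $K$ is closed under coordinatewise minima and maxima.

Since $q$ is in the core, Lemma 3.3(c) gives $p_2^V=r_2$ and $p_4^V=0$. By Lemma 5.1, $p_1^V$ does not depend on $b_1$, and $\tau=p_3^V$ is non-increasing in $b_1$. Up to terms that are constant on $K$, the VN objective is therefore
$$\phi(\xi)+\psi(\eta)-2\tau\eta,$$
where the functions $\phi$ and $\psi$ do not depend on $b_1$.

We apply the usual lattice argument [18]. Let $(\xi,\eta)$ and $(\xi',\eta')$ be the minimizers for $\tau$ and for $\tau'\le\tau$. Replace the first by their coordinatewise maximum and the second by their coordinatewise minimum. This does not increase the sum of the two objective values. By uniqueness of the minimizers, $\xi'\le\xi$. So the payment of bidder 1 is non-increasing in $b_1$ on the range considered.

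With the bid $3$, bidder 1 pays at most $q_1\le2$ in the allocation $x$. By Lemma 3.4, they win at this payment under any tie-breaking, and their utility is nonnegative. With the bid $t$, they either lose or satisfy $t\ge r_1$ and pay at least as much. This proves Step 1.

**Step 2: If the bids are regular and all challengers bid zero, then $3$ is better than $t$ by at least $1/8$.** We may assume $b_3=b_4=b_5=9$. Indeed, larger values do not change $K$, on which these bidders pay at most $5$. They do not change $p_1^V$ or $p_3^V$ either, by Lemma 3.3(c): when the members of $Z$ pay their bids, any constraint in which one of $3,4,5$ pays at least $9$ holds automatically.

The opponents' bids are now within $3\delta$ of those in Table 2. The VCG payments and the bounds defining $K$ depend continuously on the bids, and the limiting polygon (6) has nonempty interior. So, as $\delta\to0$, the set $K$ converges to (6) and the VN payments converge, uniformly over the bids under consideration. By Theorem 6.2, the payment of bidder 1 tends to $1/4$ for the bid $t$ and to $0$ for the bid $3$. We fix $\delta$ so small that the difference is always at least $1/8$. This choice does not depend on $\pi_0$, $\zeta$ or $B$.

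**Step 3: The expected gain.** With probability at least $(\delta/10)^n$, the challengers of all principals outside $\{3,4,5\}$ have value zero. So the situation of Step 2 has probability at least $(\delta/10)^n-\kappa$. Against bids that are not regular, switching from $t$ to $3$ loses at most $3$. The expected gain from switching is therefore at least
$$\frac18\Big[\Big(\frac{\delta}{10}\Big)^n-\kappa\Big]-3\kappa.$$
This is positive once $\pi_0$ and $\zeta$ are small enough. Hence $t$ is not a best response, a contradiction. ∎

*Proof of Theorem 1.1.* If the conflict graph is a parity graph, then so is that of every extension, by Lemma 4.1. Theorem 5.2 and Lemma 7.1 give conditions 2 and 3. Otherwise, Theorems 6.2 and 7.3 show that both conditions fail in extensions with four new items. The statement about $\ell_q$ distances is the case $f(t)=|t|^q$ of Theorems 5.2 and 6.2. ∎

## 8 Conclusion

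For single-minded bidders, the auctions with parity conflict graphs form the largest class that is closed under duplication and LLG steps and on which VN is non-decreasing. The class is the same for every $\ell_q$ distance with $1<q<\infty$. Among classes closed under these steps, it is also the largest on which every finite Bayesian VN auction has an equilibrium without over-bidding. For a single interest profile that is never extended, parity is sufficient but not necessary, and an exact classification of such profiles remains open.
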